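# Optimal Stopping Tests for Random Reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random reshuffling (RR) can be stopped without computing a full gradient. Yu and Li test the average of the gradients used in one epoch, which locates the true gradient up to an error of order $\alpha L\sigma\sqrt n$. Here $\alpha$ is the step size, $L$ the smoothness constant, $\sigma^2$ the gradient variance, and $n$ the number of components. We ask how accurate *any* test can be if it only watches the run. For small step sizes, we determine the answer up to universal constants for every number $K\le n^{3/4}$ of observed epochs. The factor $\sqrt n$ is optimal for one epoch, but it drops to $(n/\log n)^{1/4}$ for two. It then decays like $K^{-1/2}$, and eventually like $K^{-1}$. Without reshuffling it never improves. We also construct a computable confidence ball for the gradient that uses only $L$ and is valid for arbitrary step sizes. When the Hessians are Lipschitz, the resulting stopping criterion certifies an $\varepsilon$-stationary iterate of unmodified RR within $\tilde O(n\varepsilon^{-2}+n^{2/3}\varepsilon^{-8/3}+\varepsilon^{-3})$ gradient evaluations. The earlier test can need $\Omega(\sqrt n\,\varepsilon^{-3})$ even on quadratics.

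## 1 Introduction

We consider the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{j=1}^n f_j(x),$$
with $n\ge2$ possibly nonconvex components.

**Assumption.** The following condition is in force throughout.

**Assumption 1.1.** *Each $f_j$ is bounded below and has an $L$-Lipschitz gradient.*

We write $\sigma(x)^2=\frac1n\sum_j\|\nabla f_j(x)-\nabla f(x)\|^2$. The letters $C,c$ denote positive universal constants that may change from line to line.

**Random reshuffling and its stopping test.** In epoch $t$, RR draws a fresh uniform permutation $\pi_t$, sets $x_t^0=x_t$, and computes
$$v_t^i=\nabla f_{\pi_t^i}(x_t^{i-1}),\qquad x_t^i=x_t^{i-1}-\alpha_tv_t^i\quad(1\le i\le n),\qquad x_{t+1}=x_t^n .$$
Let $\mathcal F_t$ be the history before epoch $t$. The step size $\alpha_t\ge0$ is $\mathcal F_t$-measurable. We abbreviate $\gamma_t=\|\nabla f(x_t)\|$.

Yu and Li [1] stop RR when $g_t=\frac1n\sum_iv_t^i$ satisfies $\|g_t\|\le\varepsilon$. Their analysis rests on the high probability bound
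$$\|g_t-\nabla f(x_t)\|=\tilde O\big(\alpha_tL(\sqrt n\,\sigma+n\gamma_t)\big)\qquad\text{for }4\alpha_tnL\le1,\tag{1.1}$$
where $\sigma$ is an upper bound on $\sigma(x_t)$. The step size is chosen to make the noise term smaller than $\varepsilon$. This leads to $\tilde O(n\varepsilon^{-2}+\sqrt n\,\varepsilon^{-3})$ gradient evaluations.

**Motivations.** The test of [1] is *passive*: it evaluates no extra gradient and leaves the iteration unchanged. It is natural to ask whether its error is unavoidable.

> How accurately does a run of RR reveal its own gradient?

One might expect (1.1) to be the limit, because a typical inner iterate lies at distance about $\alpha\sigma\sqrt n$ from $x_t$. However, the first few inner iterates of an epoch are much closer. They are too few to be useful alone, but the previous epoch supplies a control variate for each of them.

### 1.1 Our Results

**The optimal resolution.** The resolution of a test is the smallest $\varepsilon$ at which it separates gradient norms below $\varepsilon$ from those above $3\varepsilon$. Theorem 4.1 gives the best resolution among all passive tests, up to universal constants, when $n$ is large and $\alpha LK^2n^{3/2}\le c$.

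| Epochs observed | Optimal resolution divided by $\alpha L\sigma$ |
|---|---|
| $K=1$, or any $K$ with a single shuffle | $\sqrt n$ |
| $2\le K\le\sqrt{n/\log n}$ | $(n/\log n)^{1/4}/\sqrt K$ |
| $\sqrt{n/\log n}\le K\le n^{3/4}$ | $\sqrt{n/\log n}\,/K$ |

For $K=2$, our bounds match up to $(\log n)^{1/4}$ over the whole range $4\alpha nL\le1$ used in [1].

**A computable certificate.** We give a confidence ball for $\nabla f(x_t)$ that needs no variance bound and no restriction on the step sizes (Theorem 2.2). With two epochs and $4\alpha nL\le1$, the bound on its typical radius improves both terms of (1.1) by a factor $n^{1/4}$, up to logarithms. At the step sizes of [1], the false positive and false negative levels then differ by a factor $1+\tilde O(n^{-1/4})$, instead of $\sqrt{21/2}$ (Corollary 3.2).

**Faster certified stopping.** Under a uniform variance bound, our criterion retains the complexity of [1]. With Lipschitz Hessians, its leading term as $\varepsilon\to0$ becomes $\tilde O(\varepsilon^{-3})$ (Theorem 3.3). The test $\|g_t\|\le\varepsilon$ cannot achieve this with any constant step size $\alpha\le1/(4nL)$ (Proposition 3.4).

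### 1.2 Prior Arts

**Complexity of RR.** The standard nonconvex bounds in expectation are due to [2, 3], and [4] is a recent survey. Second-order smoothness is known to reduce the error of RR on strongly convex problems [5, 6]. The descent argument in Theorem 3.3 uses the same cancellation. Our contribution there is a test accurate enough to detect the improvement.

**Stopping criteria.** The closest work is [1]. We know of no other passive test with a nonasymptotic guarantee for nonconvex RR, and of no lower bound for such tests. Criteria based on additional samples appear in [7, 8]. Confidence sequences built from the trajectory have been developed for conditionally unbiased gradient oracles; see [9, 10] and their references. RR does not provide such an oracle.

**Techniques.** Stored gradients serve as control variates in SAGA [11], and gradients accumulated over an epoch are reused in [12, 13]. Those methods change the update direction, whereas we use the idea only to observe the run. Our lower bounds combine the method of two fuzzy hypotheses [14] with smooth interpolation [15, 16]. Interpolation was used to construct hard instances for SGD in [17].

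## 2 Concentration Property across Epochs

We begin with a consequence of classical inequalities.

**Lemma 2.1 (sampling without replacement).** *Let $w_1,\dots,w_n\in\mathbb R^d$ sum to zero, with $\frac1n\sum_j\|w_j\|^2\le V^2$ and $\max_j\|w_j\|\le B$.*

*(a) Let $W$ be the sum of the first $m$ vectors in each of $k$ independent uniform orderings. Then $\mathbb E\|W\|^2\le kmV^2$, and for $\ell>0$,*
$$\mathbb P\big[\|W\|>V\sqrt{2km\ell}+B\ell/3\big]\le2e^{-\ell}.$$

*(b) The partial sums $S^i$ of one uniform ordering satisfy $\big\|\max_i\|S^i\|\big\|_{L^p}\le Cp\sqrt n\,V$ for $p\ge2$.*

*Proof.* (a) Two distinct draws from one ordering have nonpositive expected inner product, which gives the second moment. By Hoeffding's comparison principle [18, 19], the expectation of a convex function of the sum can only increase when we sample with replacement. For independent centered vectors, [20] gives
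$$\mathbb E\cosh\Big(\lambda\Big\|\sum_i X_i\Big\|\Big)\le\prod_i\mathbb E\big(e^{\lambda\|X_i\|}-\lambda\|X_i\|\big).$$
Hence $\mathbb E\cosh(\lambda\|W\|)\le\exp\frac{km\lambda^2V^2}{2(1-\lambda B/3)}$ for $0<\lambda<3/B$. Markov's inequality, optimized over $\lambda$, gives the tail bound.

(b) Let $h=\lfloor n/2\rfloor$. The sequence $S^i/(n-i)$ is a martingale, so Doob's inequality gives $\|\max_{i\le h}\|S^i\|\|_{L^p}\le4\|S^h\|_{L^p}$. Part (a) with $B=\sqrt nV$ bounds this by $Cp\sqrt nV$. Reversing the ordering handles $i>h$. ∎

**The estimator.** Fix integers $k\ge1$, $1\le m\le n$, and $t\ge k$. Component $j$ is evaluated once in each of the epochs $t-k,\dots,t-1$. Select the evaluation that has the *earliest position within its epoch*, breaking ties by epoch number. Let $z_j$ be the point of this evaluation, and put $r_j=\nabla f_j(z_j)$. We define
$$\hat g_t=\frac1n\sum_{j=1}^nr_j+\frac1{km}\sum_{s=t}^{t+k-1}\sum_{i=1}^m\big(v_s^i-r_{\pi_s^i}\big).$$
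For $k=1$, this is $g_{t-1}$ corrected by the first $m$ steps of epoch $t$. With $d_j=\|z_j-x_{t-k}\|+\|x_{t-k}-x_t\|$, the associated radius is
$$\rho_t(\ell)=\frac L{km}\sum_{s=t}^{t+k-1}\sum_{i=1}^m\|x_s^{i-1}-x_t\|+L\sqrt{\frac{2\ell}{km}\cdot\frac1n\sum_jd_j^2}+\frac{2L\ell}{3km}\max_jd_j .$$
The coefficient of each gradient in $\hat g_t$ depends only on the permutations. If these are drawn in advance, both quantities can be accumulated with index bookkeeping and $O(1)$ vectors of storage.

**Theorem 2.2 (confidence ball).** *For arbitrary step sizes and $\ell>0$,*
$$\mathbb P\big[\|\hat g_t-\nabla f(x_t)\|>\rho_t(\ell)\,\big|\,\mathcal F_t\big]\le2e^{-\ell}.$$

*Proof.* Let $w_j$ be $\nabla f_j(x_t)-r_j$ minus its average over $j$. Then
$$\hat g_t-\nabla f(x_t)=\frac1{km}\sum_{s,i}\big(v_s^i-\nabla f_{\pi_s^i}(x_t)\big)+\frac1{km}\sum_{s,i}w_{\pi_s^i}.$$
Smoothness bounds the first sum by the first term of $\rho_t$. The vectors $w_j$ are $\mathcal F_t$-measurable, and $\pi_t,\dots,\pi_{t+k-1}$ are independent of $\mathcal F_t$. Since $\|\nabla f_j(x_t)-r_j\|\le Ld_j$, Lemma 2.1(a) applies with $V^2=\frac{L^2}n\sum_jd_j^2$ and $B=2L\max_jd_j$. ∎

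To bound the radius, we freeze the noise at the beginning of a window of epochs $t_0,\dots,t_0+K-1$. Put
$$u_j=\nabla f_j(x_{t_0})-\nabla f(x_{t_0}),\qquad S_s^i=\sum_{q\le i}u_{\pi_s^q},$$
and let $S^*=\max\|S_s^i\|$ and $\Gamma=\max\|v_s^i-u_{\pi_s^i}\|$, with maxima over the window. Conditionally on $\mathcal F_{t_0}$, Lemma 2.1(b) with $p=2+\log K$ gives
$$\|S^*\|_{L^2}\le K^{1/p}Cp\sqrt n\,\sigma(x_{t_0})\le C\log(2K)\sqrt n\,\sigma(x_{t_0}).\tag{2.1}$$

**Lemma 2.3 (motion within a window).** *Suppose the step sizes in the window are at most $\alpha$, where $2\alpha KnL\le1$. Then, for epochs $s'\le s$ in the window,*
$$\|x_s^i-x_{s'}+\alpha_sS_s^i\|\le\alpha\big((s-s')n+i\big)\Gamma,\qquad\Gamma\le2(\gamma_{t_0}+\alpha LS^*).$$

*Proof.* The $u_j$ cancel over each complete epoch, which gives the first bound. Smoothness then yields
$$\Gamma\le\gamma_{t_0}+L\max_{s,i}\|x_s^i-x_{t_0}\|\le\gamma_{t_0}+\alpha LS^*+\Gamma/2.\qquad∎$$

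**Theorem 2.4 (size of the ball).** *Suppose the step sizes in epochs $t-k,\dots,t+k-1$ are at most a constant $\alpha$ with $4\alpha knL\le1$. Put*
$$\Psi=\sqrt{m-1}+\frac{\sqrt n}{k\sqrt m},\qquad\omega=\alpha L\Big((k-1)n+m+n\sqrt{k/m}\Big).$$
*There is an $\mathcal F_{t+k}$-measurable $Z_t\ge0$ such that, for all $\ell\ge1$,*
$$\rho_t(\ell)\le\ell\,(Z_t+20\omega\gamma_t),\qquad\mathbb E[Z_t^2\mid\mathcal F_{t-k}]^{1/2}\le C\log(2k)\,\alpha L\sigma(x_{t-k})\,(\Psi+\sqrt n\,\omega).$$

*Proof.* Take $t_0=t-k$ and $K=2k$, condition on $\mathcal F_{t_0}$, and write $\sigma=\sigma(x_{t_0})$. Lemma 2.3 gives $\gamma_{t_0}\le\gamma_t+\Gamma/4$, and therefore $\Gamma\le4(\gamma_t+\alpha LS^*)$.

Let $(s_j,i_j)$ be the epoch and position selected for component $j$, and define
$$X=\frac1{km}\sum_{s=t}^{t+k-1}\sum_{i\le m}\|S_s^{i-1}\|,\qquad Y^2=\frac1n\sum_j\|S_{s_j}^{i_j-1}\|^2 .$$
Since $\mathbb E\|S_s^{i-1}\|^2\le(i-1)\sigma^2$, we have $\mathbb EX^2\le(m-1)\sigma^2$. Given $\pi_s$, the probability that slot $(s,i)$ is selected does not depend on $\pi_s$. Its selection is thus independent of $S_s^{i-1}$, and
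$$\mathbb EY^2\le\sigma^2\,\mathbb E\Big[\frac1n\sum_j(i_j-1)\Big]=\sigma^2\sum_{p=1}^{n-1}\Big(1-\frac pn\Big)^k\le\frac{n\sigma^2}k.\tag{2.2}$$

By Lemma 2.3, the first term of $\rho_t$ is at most $\alpha L\big(X+((k-1)n+m)\Gamma\big)$. The same lemma gives $d_j\le\alpha\|S_{s_j}^{i_j-1}\|+2\alpha kn\Gamma$. Consequently,
$$\rho_t(\ell)\le\ell\,\alpha L\Big(X+\frac{\sqrt2\,Y}{\sqrt{km}}+\frac{S^*}{km}\Big)+5\ell\omega\Gamma .$$
Set $Z_t=\alpha L\big(X+\sqrt{2/(km)}\,Y+S^*/(km)+20\omega S^*\big)$ and apply (2.1) and (2.2). ∎

In particular, $k=1$ and $m=\lceil\sqrt n\rceil$ give
$$\omega\le3\alpha Ln^{3/4}\le n^{-1/4},\qquad\mathbb E[Z_t^2\mid\mathcal F_{t-1}]^{1/2}\le C\alpha Ln^{1/4}\sigma(x_{t-1}).\tag{2.3}$$

## 3 Stopping Criterion and Complexity Guarantee

### 3.1 Random Reshuffling with a Confidence Ball

> **Algorithm RR-cb.** *Input:* $L,\varepsilon,k,m$, and $\delta\in(0,1)$.
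>
> 1. Run RR.
> 2. For $t=k,2k,3k,\dots$, compute $\hat g_t$ and $\rho_t=\rho_t(\ell_t)$ after epoch $t+k-1$, where $\ell_t=\log(4t^2/\delta)$.
> 3. At the first $t$ with $\|\hat g_t\|+\rho_t\le\varepsilon$, return $x_t$.

For the analysis, we let the iterates continue after the algorithm returns.

**Theorem 3.1 (validity of the criterion).** *For arbitrary step sizes, there is an event $\mathcal E$ of probability at least $1-\delta$ on which the following hold. Any returned point has gradient norm at most $\varepsilon$. The test is passed at every tested time $t$ with $\gamma_t+2\rho_t\le\varepsilon$.*

*Proof.* Let $\mathcal E$ be the event that $\|\hat g_t-\nabla f(x_t)\|\le\rho_t$ at all tested times. By Theorem 2.2, its complement has probability at most $\sum_t\delta/(2t^2)\le\delta$. Both claims follow from the triangle inequality. ∎

**Corollary 3.2 (false negative control).** *Let $k=1$ and $m=\lceil\sqrt n\rceil$. Fix $t\ge1$ and $p\in(0,1)$, and suppose $\alpha_{t-1},\alpha_t\le\alpha\le1/(4nL)$. On $\mathcal E$, apart from an event of probability at most $p$, the test at time $t$ is passed whenever*
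$$\gamma_t\le(1-\theta)\varepsilon,\qquad\theta=\frac{C\ell_t}{n^{1/4}}\Big(1+\frac{\alpha L\sqrt n\,\sigma(x_{t-1})}{\varepsilon\sqrt p}\Big).$$

*Proof.* Apply Markov's inequality to $Z_t^2$ in (2.3). Outside the exceptional event, $\gamma_t\le\varepsilon$ implies $2\rho_t\le\theta\varepsilon$. ∎

The step sizes of [1], with tolerance one, satisfy $\alpha L\sqrt n\,\sigma(x)\le\varepsilon$ on $\{f\le f(x_0)\}$. There, $\theta=\tilde O(n^{-1/4})$ for fixed $p$.

### 3.2 The Stopping Complexity

Let $\Delta=f(x_0)-\inf f$. Let $H$ be a Lipschitz constant of all the Hessians $\nabla^2f_j$, with $H=\infty$ if there is none.

**Theorem 3.3 (stopping complexity of RR-cb).** *Suppose $\sigma(x)\le\sigma$ for all $x$, where $\sigma>0$. With the parameters in (3.1) below, and with probability at least $1-2\delta$, RR-cb returns a point with gradient norm at most $\varepsilon$ within*
$$\tilde O\left(\Big(1+\frac{L\Delta}{\varepsilon^2}\Big)\Big(n+\min\Big\{\frac{\sqrt n\,\sigma}\varepsilon,\ \frac\sigma\varepsilon+\Big(\frac{n\sigma}\varepsilon\Big)^{2/3}+\frac\sigma L\sqrt{\frac{nH}\varepsilon}\Big\}\Big)\right)$$
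*gradient evaluations.*

*Proof.* Put $q=\sigma/(\sqrt n\,\varepsilon)$, $D=1+L\Delta/\varepsilon^2$, and
$$Q=1+\min\big\{q,\ q/\sqrt n+q^{2/3}+q\sqrt{H\varepsilon}/L\big\}.$$
We use a constant step size $\alpha$ and choose
$$m=1,\qquad k=\lceil q^{1/3}\rceil,\qquad\beta:=\alpha nL=\frac{c_0}{Q\ell^2},\qquad\ell=C_0\log\frac{2QD}\delta.\tag{3.1}$$
Here $c_0$ is a small universal constant, and the constants $C$ below do not depend on it. Let $T$ be the least multiple of $2k$ that is at least $D/(c_0\beta)$. Take $C_0$ large enough that $\ell\ge\log(4T^2/\delta)$. It suffices to show that the algorithm stops within $T$ epochs.

We write $\nu=\alpha L\sqrt n\,\sigma=\beta q\varepsilon$ and use the elementary bounds
$$k\le Q,\qquad q^{2/3}\le Q,\qquad qk\le2Q^2.\tag{3.2}$$

**Step 1: Descent in one epoch.** Apply Lemma 2.3 to the single epoch $t$, and put $M_t=\alpha L\max_i\|S_t^i\|$ and
$$\tilde e_t=\frac1n\sum_i\big(\nabla f_{\pi_t^i}(x_t-\alpha S_t^{i-1})-\nabla f_{\pi_t^i}(x_t)\big).$$
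Then
$$\|\tilde e_t\|\le M_t,\qquad\|g_t-\nabla f(x_t)-\tilde e_t\|\le2\beta(\gamma_t+M_t).\tag{3.3}$$
In particular, $\|g_t\|\le\frac32(\gamma_t+M_t)$.

The bias $b_t=\mathbb E[\tilde e_t\mid\mathcal F_t]$ satisfies $\|b_t\|\le\nu$ by Lemma 2.1(a). If $H<\infty$, Taylor's formula and the identity $\mathbb E[S_t^{i-1}\mid\mathcal F_t,\pi_t^i=j]=-\frac{i-1}{n-1}u_j$ also give
$$\|b_t\|\le\alpha L\sigma+\tfrac12H\alpha^2n\sigma^2=\frac{\beta q\varepsilon}{\sqrt n}+\frac\varepsilon2\Big(\frac{\beta q\sqrt{H\varepsilon}}L\Big)^2 .$$
Whichever term attains the minimum in $Q$, we get $\|b_t\|\le2c_0\varepsilon$. With $\zeta_t=-\langle\nabla f(x_t),\tilde e_t-b_t\rangle$, the descent lemma yields
$$\frac L\beta\big(f(x_{t+1})-f(x_t)\big)\le-\langle\nabla f(x_t),g_t\rangle+\frac\beta2\|g_t\|^2\le-\frac{\gamma_t^2}2+\|b_t\|^2+8\beta M_t^2+\zeta_t.\tag{3.4}$$

**Step 2: Most gradients are small.** Lemma 2.1(b) with $p=\ell$ shows that $M_t\le C\ell\nu$ for all $t<T$, except with probability $Te^{-\ell}$. As in [21], the inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that, for fixed $\lambda>0$,
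$$\exp\sum_t\Big(\lambda\zeta_t-\frac{\lambda^2}2\big(\zeta_t^2+\mathbb E[\zeta_t^2\mid\mathcal F_t]\big)\Big)$$
is a supermartingale. On the preceding event, $\zeta_t^2+\mathbb E[\zeta_t^2\mid\mathcal F_t]\le C\ell^2\nu^2\gamma_t^2$. Take $\lambda$ to be a small multiple of $(\ell\nu)^{-2}$. Except with further probability $e^{-\ell}$,
$$\sum_{t<T}\zeta_t\le\frac14\sum_{t<T}\gamma_t^2+C\ell^3\nu^2 .$$
We have $1/T\le\beta$ and $\beta\nu^2\le(\beta Q)^3\varepsilon^2$. Summing (3.4) therefore gives $\frac1T\sum_{t<T}\gamma_t^2\le Cc_0\varepsilon^2$.

**Step 3: A small gradient is detected.** Split the run into $W=T/(2k)\ge8\ell$ disjoint windows of $2k$ epochs. Consider a window with midpoint $t$, and let $\bar\gamma$ be the average of $\gamma_s$ over its epochs. Smoothness and (3.2) give
$$\gamma_t\le\bar\gamma+\beta\sum_s\|g_s\|\le2\bar\gamma+C\ell k\beta\nu\le2\bar\gamma+Cc_0^2\varepsilon .$$
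By Step 2, for small $c_0$, at least three quarters of the midpoints have $\gamma_t\le\varepsilon/2$.

In Theorem 2.4 we have $\omega\le2k\beta$, and the conditional $L^2$ norm of $Z_t$ is at most $C\ell\nu(1/k+k\beta)\le Cc_0\varepsilon/\ell$. Thus, given the earlier windows, each window satisfies $Z_t\le Cc_0\varepsilon/\ell$ with probability at least $3/4$. By Azuma's inequality, at least half of them do, except with probability $e^{-W/8}\le e^{-\ell}$.

Some midpoint has both properties. There $2\rho_t\le Cc_0\varepsilon\le\varepsilon/2$, so the test is passed on $\mathcal E$. The total failure probability is at most $\delta+(T+2)e^{-\ell}\le2\delta$. ∎

The quantities $\sigma$, $\Delta$, and $H$ enter only the tuning. If they are misspecified, Theorem 3.1 still guarantees the output. We next show that the improvement requires changing the test.

**Proposition 3.4 (the epoch average stalls).** *Let $n\ge60$, $8\varepsilon^2\le L\Delta$, and $N=\sqrt nL\sigma\Delta/(2560\varepsilon^3)$. There is a convex quadratic problem with $\sigma(x)\le\sigma$ and initial gap $\Delta$ that has the following property. For every constant step size $\alpha\le1/(4nL)$, the test $\|g_t\|\le\varepsilon$ is passed within $N$ gradient evaluations with probability at most $N2^{-n}$.*

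*Proof.* On $\mathbb R^n\times\mathbb R$, take
$$f_j(y,z)=\frac L2\|y\|^2+\sigma\Big\langle\mathbf e_j-\frac{\mathbf 1}n,y\Big\rangle+\frac\mu2z^2,\qquad\mu=\frac{8\varepsilon^2}\Delta,\qquad x_0=\Big(0,\frac{4\varepsilon}\mu\Big).$$
During the first $1/(2\alpha\mu)$ steps, every observed $z$-derivative is at least $2\varepsilon$. This settles the case $\alpha\le160\varepsilon/(\sqrt nL\sigma)$.

For larger $\alpha$, fix $x_t$ and let $p_j$ be the position of $j$ in epoch $t$. Up to a vector independent of the order, $y_{t+1}$ equals $-\alpha\sigma\sum_j(1-\alpha L)^{n-p_j}\mathbf e_j$. Consecutive powers in this sum differ by at least $\frac34\alpha L$. If two position vectors $p,p'$ both pass the test, it follows that
$$\tfrac34\alpha^2L\sigma\,\|p-p'\|_1/\sqrt n\le2\alpha n\varepsilon,$$
and hence $\|p-p'\|_1\le n^2/60$. At most $(2e(1+n/60))^n$ integer vectors lie within this distance of a given one. Dividing by $n!\ge(n/e)^n$, each epoch passes with conditional probability at most $(2e^2/30)^n\le2^{-n}$. ∎

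## 4 The Optimal Resolution of a Passive Test

Let $\mathcal P$ be the class of problems, in any dimension, that satisfy Assumption 1.1 and $\sigma(x)\le\sigma$ everywhere. We run RR from $x_0=0$ with a constant step size $\alpha>0$.

A *$K$-epoch test* knows $n,L,\sigma,\alpha$. It sees all permutations, iterates, and gradients of the first $K$ epochs, as well as the values $f_{\pi_s^i}(x_s^{i-1})$. It may be randomized, and it either accepts or rejects. It *errs at level $\varepsilon$* if

- it accepts although $\min_{0\le t\le K}\gamma_t\ge3\varepsilon$, or
- it rejects although $\max_{0\le t\le K}\gamma_t\le\varepsilon$.

Let $\varepsilon_K$ be the infimum of the levels at which some test errs with probability at most $1/4$ on every problem in $\mathcal P$. Every passive stopping rule gives such a test, by accepting if it stops within $K$ epochs. Put $\Phi(w)=\min\{w^{1/4},w^{1/2}\}$.

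**Theorem 4.1 (optimal resolution).** *There are universal constants $n_0$ and $c$ such that the following hold for $n\ge n_0$.*

*(a) If $K\le n^{3/4}$ and $\alpha LK^2n^{3/2}\le c$, then, up to universal constant factors,*
$$\varepsilon_K\asymp\alpha L\sigma\cdot\begin{cases}\sqrt n,&K=1,\\[2pt]\Phi\Big(\dfrac n{K^2\log n}\Big),&K\ge2.\end{cases}$$

*(b) If $4\alpha nL\le1$, then $c\,\alpha L\sigma(n/\log n)^{1/4}\le\varepsilon_2\le C\alpha L\sigma n^{1/4}$.*

*(c) If $\alpha Ln^{3/2}\le c$ and the first permutation is reused in every epoch, then $\varepsilon_K\asymp\alpha L\sigma\sqrt n$ for all $K$.*

The proof occupies the rest of this section. As before, $\beta=\alpha nL$.

### 4.1 The Upper Bounds

It suffices to find a fixed $t\le K$ and an estimator $g$ such that
$$\|g-\nabla f(x_t)\|\le\varepsilon/4+\gamma_t/8\quad\text{with probability at least }3/4.\tag{4.1}$$
On this event, the test that accepts when $\|g\|\le2\varepsilon$ does not err.

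For $K=1$ and for (c), take $g=g_0$. By (3.3), its error is at most $2M_0+2\beta\gamma_0$, and $\|M_0\|_{L^2}\le C\alpha L\sigma\sqrt n$. For (b), take $g=\hat g_1$, and use Theorem 2.2 with $\ell=\log16$ together with (2.3). In both cases Markov's inequality gives (4.1).

For $K\ge2$ in (a), we gain the logarithm by giving more weight to the more accurate control variates. Let
$$k=\lfloor K/2\rfloor,\qquad w=\frac n{k^2\log n},\qquad m=\lceil\sqrt w\rceil,\qquad\Lambda=\sum_{m<p\le n/k}\frac1p .$$
Since $k(m+1)\le2n^{3/4}$, we have $\Lambda\ge\frac15\log n$ for large $n$. Define two weights on positions, each with average one:
$$\lambda(p)=\frac n{\Lambda p}\mathbf 1\{m<p\le n/k\},\qquad\mu(p)=\frac nm\mathbf 1\{p\le m\}.$$
Let $p_{j,s}$ be the position of component $j$ in epoch $s$, and let $v_{j,s}$ be its observed gradient there. Put
$$(\lambda_j,U_j)=\frac1k\sum_{s=0}^{k-1}\lambda(p_{j,s})\,(1,v_{j,s}),\qquad(\mu_j,V_j)=\frac1k\sum_{s=k}^{2k-1}\mu(p_{j,s})\,(1,v_{j,s}).$$
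Let $r_j$ now be the gradient of $j$ with the earliest position among epochs $k,\dots,2k-1$. Our estimator is
$$g=\frac1n\sum_j\big[(1-\lambda_j)r_j+\lambda_jV_j+(1-\mu_j)U_j\big].$$
The coefficients on the gradients of each component add up to $1/n$.

Freeze the noise at $x_0$, and set $e_{j,s}=\nabla f_j(x_0-\alpha S_s^{p_{j,s}-1})-\nabla f_j(x_0)$. This vector depends only on $\pi_s$. Define $r_j^\circ,U_j^\circ,V_j^\circ$ with $e_{j,s}$ in place of $v_{j,s}$. Then
$$g-\nabla f(x_0)=\frac1n\sum_jV_j^\circ+\frac1n\sum_j(\lambda_j-1)(V_j^\circ-r_j^\circ)-\frac1n\sum_j(\mu_j-1)U_j^\circ+\mathcal R,\tag{4.2}$$
where $\mathcal R$ collects the differences $v_{j,s}-\nabla f_j(x_0)-e_{j,s}$.

**Step 1: The three sums.** In this step we measure vectors in units of $\alpha L\sigma$. The error $e$ at position $p$ then has second moment at most $p-1$. So the first sum in (4.2) has $L^2$ norm at most $\sqrt{m-1}$.

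Each of $U_j^\circ$ and $V_j^\circ$ is an average of $k$ independent copies of a vector $X$ with $\mathbb P[X\ne0]\le1/k$. By Cauchy–Schwarz, its second moment is at most $\frac1k\mathbb E\|X\|^2+\|\mathbb EX\|^2\le\frac2k\mathbb E\|X\|^2$. Hence
$$\frac1n\sum_j\mathbb E\|U_j^\circ\|^2\le\frac2{kn}\sum_p\lambda(p)^2(p-1)\le\frac{2n}{k\Lambda},\qquad\frac1n\sum_j\mathbb E\|V_j^\circ\|^2\le\frac nk .$$
The calculation (2.2) gives $\frac1n\sum_j\mathbb E\|r_j^\circ\|^2\le n/k$.

The $\lambda_j$ are exchangeable and sum to $n$, so distinct ones have covariance $-\operatorname{Var}(\lambda_1)/(n-1)$. For any family $(w_j)$ independent of them,
$$\mathbb E\Big\|\frac1n\sum_j(\lambda_j-1)w_j\Big\|^2\le\frac{2\operatorname{Var}(\lambda_1)}n\cdot\frac1n\sum_j\mathbb E\|w_j\|^2 .$$
The same holds for the $\mu_j$. Moreover, $\operatorname{Var}(\lambda_1)\le n/(km\Lambda^2)$ and $\operatorname{Var}(\mu_1)\le n/(km)$.

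In the second and third sums of (4.2), the weights and the vectors come from different halves of the window, so they are independent. These sums therefore have second moments at most $8n/(k^2m\Lambda^2)$ and $4n/(k^2m\Lambda)$. Together, the three sums have $L^2$ norm at most
$$\sqrt{m-1}+C\sqrt{w/m}\le C\Phi(w).$$

**Step 2: The remainder.** By Lemma 2.3, each difference in $\mathcal R$ has norm at most $4k\beta(\gamma_0+\alpha LS^*)$. The sum of the absolute coefficients is at most
$$\frac1n\sum_j\big(|1-\lambda_j|+\lambda_j\mu_j+|1-\mu_j|\lambda_j\big),$$
whose expectation is at most $5$. Now use (2.1), Markov's inequality, and $k\beta\le c/(K\sqrt n)$. With probability at least $7/8$,
$$\|\mathcal R\|\le\gamma_0/8+C\alpha L\sigma\log(2K)/K .$$
For large $n$ we have $\log(2K)/K\le(n/\log n)^{1/4}/K\le\Phi(w)$. Markov's inequality applied to Step 1 now gives (4.1) with $\varepsilon=C\alpha L\sigma\Phi(w)$. Since $K\le3k$, this proves the upper bounds. ∎

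### 4.2 A Family of Hard Instances

We use Wells' extension theorem [15], in the form of [16, Theorem 3.4]. Let $F$ and $G$ be a scalar and a vector field on a subset of a Euclidean space. Suppose that, for all $x,x'$ in that set,
$$F(x')-F(x)-\tfrac12\langle G(x)+G(x'),x'-x\rangle\le\tfrac M4\|x-x'\|^2-\tfrac1{4M}\|G(x)-G(x')\|^2.\tag{4.3}$$
Then some function on the whole space, with $M$-Lipschitz gradient, has values $F$ and gradients $G$ on that set.

We work with $x=(y,z)\in\mathbb R^n\times\mathbb R$ and define
$$u_j=\frac\sigma2\Big(\mathbf e_j-\frac{\mathbf 1}n\Big),\qquad a=\frac{\alpha\sigma}2,\qquad y_A=-\alpha\sum_{j\in A}u_j,\qquad\varrho_i=\sqrt{\frac{i(n-i)}n}.$$
Then $\|y_A\|=a\varrho_{|A|}\le a\sqrt n/2$. Distinct points $y_A,y_B$ are at distance at least $a/2$, because two coordinates of $(y_A-y_B)/a$ differ by a nonzero integer. Let
$$E=\{(y_A,z):A\subseteq[n],\ |z|\le a/2\}.$$

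**Lemma 4.2 (embedding).** *Let $4\alpha nL\le1$ and $0<\kappa\le L/10$. Call $(\psi,\chi)$ admissible if each $\psi_j:[0,\sqrt n/2]\to[-\sqrt n,\sqrt n]$ is 1-Lipschitz, and the numbers $\chi_j$ satisfy $\sum_j\chi_j=0$ and $\frac1n\sum_j\chi_j^2\le\sigma^2/16$. For every admissible pair, there is a problem in $\mathcal P$ such that, on $E$,*
$$f_j(y,z)=\langle u_j,y\rangle+z\,h_j(y),\qquad\nabla f_j(y,z)=(u_j,h_j(y)),\qquad h_j(y)=\chi_j+\kappa a\,\psi_j(\|y\|/a).$$

*Proof.* Put $\phi(y)=\kappa a\psi_j(\|y\|/a)$ and $R=2a\sqrt n$. Prescribe $F=z\phi(y)$ and $G=(0,\phi(y))$ on $E$, and $F=0$ and $G=0$ on $E'=\{\|x\|\ge R\}$. We claim that the left side of (4.3) has modulus at most $\kappa\|x-x'\|^2$.

- For two points of $E$, it equals $\frac12(z+z')(\phi(y')-\phi(y))$. The separation of the points $y_A$ gives the claim.
- For $x\in E$ and $x'\in E'$, we have $\|x-x'\|\ge a\sqrt n$. Thus $|\phi(y)|\le\kappa\|x-x'\|$ and $|z|\le\|x-x'\|/2$, which gives the claim.
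- For two points of $E'$, it vanishes.

In every case $\|G(x)-G(x')\|\le\kappa\|x-x'\|$. So (4.3) holds with $M=L/2\ge5\kappa$. Let $P_j$ be an extension. Its gradient vanishes on $E'$, and therefore $\|\nabla P_j\|\le MR\le\sigma/8$ everywhere. Set
$$f_j(x)=\langle u_j,y\rangle+\chi_jz+P_j(x)+\tfrac L4(\|x\|-R)_+^2 .$$
These functions are $L$-smooth and coercive, and $\sigma(x)\le\sigma/2+\sigma/4+\sigma/8\le\sigma$. ∎

Given the permutations, define the *data*
$$O_s^i=\chi_{\pi_s^i}+\kappa a\,\psi_{\pi_s^i}(\varrho_{i-1}),\qquad0\le s<K,\quad1\le i\le n.$$
Call the data *confined* if all chronological partial sums of $\alpha O_s^i$ have modulus at most $a/2$. In that case, induction shows that RR stays in $E$ and observes $v_s^i=(u_{\pi_s^i},O_s^i)$. Everything seen by the test is then a fixed function of $(\pi,O)$. Moreover,
$$\gamma_t=\kappa a|\bar\psi|\quad\text{for all }t\le K,\qquad\text{where }\bar\psi=\frac1n\sum_j\psi_j(0).$$

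**Lemma 4.3 (reduction to two priors).** *Let $b>0$. Suppose that for each $\kappa\in(0,L/10]$ there are two priors on $(\psi,\chi)$, indexed by $\vartheta\in\{0,1\}$, with the following properties.*

*(i) The two laws of $(\pi,O)$ have total variation distance at most $1/10$.*

*(ii) Under prior $\vartheta$, with probability at least $9/10$, the pair is admissible, the data are confined, and $|\bar\psi-\vartheta b|\le b/4$.*

*Then $\varepsilon_K\ge\alpha L\sigma b/80$.*

*Proof.* Let $\varepsilon=\kappa ab/4$, and apply any test to the observations reconstructed from $(\pi,O)$. By (i), $\mathbb P_0[\text{reject}]+\mathbb P_1[\text{accept}]\ge9/10$. On the events in (ii), these decisions are errors at level $\varepsilon$ on problems in $\mathcal P$. The two average error probabilities thus add up to at least $7/10$, so some problem has error probability above $1/4$. As $\kappa$ varies, $\varepsilon$ covers $(0,\alpha L\sigma b/80]$. ∎

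### 4.3 The Lower Bounds

**One epoch, or a single shuffle.** Let $b=\frac1n\sum_{i<n}\varrho_i$. Since $\varrho_i\ge2\varrho_i^2/\sqrt n$, we have $b\ge\sqrt n/4$. Take
$$\psi_j(\varrho)=\vartheta(b-\varrho),\qquad\chi\sim\mathcal N\big(0,\ \varsigma^2(I-\tfrac1n\mathbf 1\mathbf 1^\top)\big),\qquad\varsigma=5\kappa an .$$
Then $\bar\psi=\vartheta b$. Given $\pi_0$, changing $\vartheta$ shifts the Gaussian data by a vector orthogonal to $\mathbf 1$, of norm at most $\kappa an/2=\varsigma/10$. This proves (i).

Since $\varsigma\le\beta\sigma/4$, admissibility fails with probability at most $\beta^2$. By Doob's inequality, the largest modulus of a partial sum of $\alpha O_0^i$ has expectation at most
$$\alpha\big(4\varsigma\sqrt n+\kappa an^{3/2}/2\big)\le3\alpha Ln^{3/2}a .$$
Hence (ii) holds when $\alpha Ln^{3/2}$ is small, and the case $K=1$ follows.

The data of the epoch sum to zero, so $x_1=x_0$ whenever they are confined. If the permutation is reused, every later epoch repeats the first. This proves (c).

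**Several epochs.** Assume $2\le K\le n^{3/4}$ and $2\alpha KnL\le1$, which covers both (a) and (b). Constant offsets can now be removed by comparing epochs. We therefore hide the signal behind independent noise at every dyadic distance from $x_0$.

Let $w=c_1n/(K^2\log n)$ for a small universal $c_1$, and let $b=\Phi(w)$. Then $b^2\le w$, $b^4\le w$, and $b\le n^{1/4}$. Let $J$ be the largest integer with $2^J\le\frac{\sqrt n}{20}\min\{1,1/b\}$. For large $n$ we have $J\ge1$. Take $\chi=0$ and
$$\psi_j(\varrho)=\vartheta(b-\varrho)_++\sum_{l=1}^J\xi_{j,l}\,\phi_l(\varrho),\qquad\phi_l(\varrho)=\min\{2^{l-1}b,\ (2^lb-\varrho)_+\},$$
where the $\xi_{j,l}$ are independent with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. The summands have nonzero slopes on disjoint intervals. Hence $\psi_j$ is 1-Lipschitz and $|\psi_j|\le2^Jb\le\sqrt n/20$, so the pair is admissible.

Since $\varrho_i^2\ge\min\{i,n-i\}/2$, at most $N_b=1+4b^2$ indices $0\le i<n$ have $\varrho_i<b$.

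**Step 1: Verification of (ii).** The variable $\bar\psi-\vartheta b$ is centered, with standard deviation at most $2^Jb/\sqrt n\le b/20$. Its modulus exceeds $b/4$ with probability at most $1/25$.

Fix the permutations. Within one epoch, the noise parts of $\psi_{\pi_s^i}(\varrho_{i-1})$ are independent, centered, and bounded by $\sqrt n/20$. By Doob's inequality, the largest modulus of their partial sums has expectation at most $n/10$. The signal parts add up to at most $bN_b\le5n^{3/4}\le n/20$. Over $K$ epochs, the largest modulus of a partial sum of $\alpha O_s^i$ therefore has expectation at most
$$\tfrac3{20}\alpha\kappa Kn\,a\le\tfrac3{400}a .$$
Confinement fails with probability at most $3/200$, and (ii) follows.

**Step 2: Verification of (i).** We use the squared Hellinger distance $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2\le2$. It is subadditive over products, does not increase under maps, and dominates the squared total variation distance. The derivative of the square root of our density has squared $L^2$ norm $\pi^2/4$. Shifting one $\xi_{j,l}$ by $\tau$ therefore costs at most $\pi^2\tau^2/4$.

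Fix the permutations. The data of different components are then independent. Let $\mathsf h_j^2$ be the squared distance between the two laws of the data of component $j$. This component is observed at the radii $R_{j,s}=\varrho_{p_{j,s}-1}$. Let $R_j$ be the smallest of them, and let $R_j'$ be the smallest strictly larger one, with $R_j'=\infty$ if there is none. We claim that
$$\mathsf h_j^2\le40\cdot\mathbf 1\{R_j<b\}\Big(4^{-J}+\frac{b^2}{(R_j')^2}\Big).\tag{4.4}$$

If $R_j\ge b$, the signal is not observed. If $R_j<b$ and $R_j'<2b$, the right side exceeds $2$. In the remaining case, let $l\in\{1,\dots,J\}$ be the largest index with $2^lb\le R_j'$. Both $\phi_l$ and the signal vanish at every observed radius other than $R_j$, and $\phi_l(R_j)=2^{l-1}b$. Adding the signal thus has the same effect on the data as shifting $\xi_{j,l}$ by $(b-R_j)/(2^{l-1}b)\le2^{1-l}$. So $\mathsf h_j^2\le\pi^24^{-l}$. Either $l=J$ or $2^{l+1}b>R_j'$, and (4.4) follows.

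We now average over the permutations. For fixed $j$, the radii $R_{j,s}$ are independent, with
$$\mathbb P[R_{j,s}<b]\le\frac{N_b}n,\qquad\mathbb E\big[R_{j,s}^{-2};\,R_{j,s}>0\big]=\sum_{i=1}^{n-1}\frac1{i(n-i)}\le\frac{4\log n}n .$$
When $R_j'$ is finite, $R_j$ and $R_j'$ come from different epochs. Summing over epochs and pairs of epochs in (4.4) gives
$$\mathbb E\sum_j\mathsf h_j^2\le40KN_b\Big(4^{-J}+\frac{4Kb^2\log n}n\Big)\le C\Big(\frac Kn+c_1\Big).$$
The last step uses $4^{-J}\le1600\max\{1,b^2\}/n$ and $b^2,b^4\le w$. For small $c_1$ and large $n$, this is at most $1/100$. The permutations have the same law under both priors, so Jensen's inequality gives (i).

Lemma 4.3 now yields $\varepsilon_K\ge c\,\alpha L\sigma\,\Phi(n/(K^2\log n))$. This completes the proof of Theorem 4.1. ∎

## 5 Conclusion and Discussions

A run of RR reveals its gradient far more accurately than the epoch average does, and reshuffling is what makes this possible. We determined the optimal resolution as a function of the number of observed epochs. We also obtained a stopping criterion whose validity depends only on $L$, and which improves the complexity of certified stopping when the Hessians are Lipschitz.

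Our lower bounds apply to passive tests; one extra pass at a fixed point gives the gradient exactly. They use dimension $n+1$, and better rates may hold in very low dimension. For general $K$, the matching bounds require a step size small enough that the iterates drift little within the window. Determining the optimal resolution when this drift dominates remains open.

## References

[1] H. Yu and X. Li. High probability guarantees for random reshuffling. arXiv:2311.11841.

[2] K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.

[3] L. M. Nguyen, Q. Tran-Dinh, D. T. Phan, P. H. Nguyen, and M. van Dijk. A unified convergence analysis for shuffling-type gradient methods. *JMLR*, 2021.

[4] K. Emmanouilidis. Random reshuffling: General analysis and improved rates. arXiv:2612.42798.

[5] M. Gürbüzbalaban, A. Ozdaglar, and P. A. Parrilo. Why random reshuffling beats stochastic gradient descent. *Math. Program.*, 2021.

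[6] J. Li. Centered permutation prefixes for SGD with random reshuffling: Sharp rates, Hölder geometry, and composite proximal extensions. arXiv:2609.04578.

[7] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

[8] V. Patel. Stopping criteria for, and strong convergence of, stochastic gradient descent on Bottou–Curtis–Nocedal functions. *Math. Program.*, 2022.

[9] L. Aolaritei, L. Lévy, F. Bach, and M. I. Jordan. Beyond optimal rates in stochastic optimization: Trajectory-adaptive stopping rules. arXiv:2608.25551.

[10] Trajectory-adaptive stopping rules for Muon and its variants. arXiv:2612.39558.

[11] A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

[12] B. Ying, K. Yuan, and A. H. Sayed. Variance-reduced stochastic learning under random reshuffling. arXiv:1708.01383.

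[13] A. Beznosikov and M. Takáč. Random-reshuffled SARAH does not need a full gradient computations. arXiv:2111.13322.

[14] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 1973.

[16] D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. arXiv:1706.02235.

[17] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

[18] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[19] D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.

[20] I. F. Pinelis and A. I. Sakhanenko. Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.*, 1986.

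[21] B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, 2008.
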